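# Finding the Darkest Point of a Sum of Locally Dominating Functions in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the *darkest point* problem: given $n$ weighted sources in $\mathbb R^d$ and a decreasing function $F$ that may be infinite at $0$, find a point $q$ of the unit ball minimizing $\sum_p w_pF(\|p-q\|)$. We assume that $F$ is *regular*, a scale-invariant condition on its first three derivatives that holds for every inverse power $r^{-s}$. When $d$ exceeds a constant depending on $F$, we give a randomized $(1+\epsilon)$-approximation with running time $O(nd)+d\epsilon^{-O(1)}+2^{\tilde O(\epsilon^{-2/3})}$. Under the randomized Exponential Time Hypothesis (ETH), the exponent $2/3$ is optimal for the class of regular functions. For inverse powers, the ratio $1+O(1/d)$ is achievable in randomized polynomial time, while $1+d^{-1-\gamma}$ is NP-hard for every $\gamma>0$. For inverse powers with centrally symmetric sources, the optimal exponent of $1/\epsilon$ under randomized ETH is $1/2$.

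**Keywords and phrases** Distance-based Function, Local Domination, 1-Median, High Dimensions, Approximation Scheme

## 1 Introduction

Let $P$ be a set of $n$ points in $\mathbb R^d$, called *sources*, with weights $w_p>0$. Let $B$ be the closed unit ball and $S$ the unit sphere. For a decreasing function $F$, put
$$U(q)=\sum_{p\in P}w_pF(\|p-q\|),\qquad \mathrm{OPT}=\min_{q\in B}U(q).$$
The *darkest point* problem asks for a point $q\in B$ with $U(q)\le(1+\epsilon)\mathrm{OPT}$.

Huang and Xu [11] showed how to *evaluate* such sums when $F$ is locally dominating, that is, when one nearby source can outweigh all the others. They motivate their work with two examples. One is the 1-median, which minimizes a sum of distances. The other is illumination under the inverse square law. Combining the two raises a question that their data structure does not answer: how hard is it to find the least illuminated point?

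Unlike the 1-median objective, $U$ is not convex. For the inverse square law it has a pole at every source, and the $2d$ sources $\pm e_1,\dots,\pm e_d$ already give it $2^d$ isolated minimizers when $d$ is large. Moreover, as noted in [11], the poles prevent any proper subset of $P$ from being a core-set for $U$.

Write $F(r)=G(r^2)$. We call $F$ (and $G$) *regular* if $G$ is positive and twice differentiable on $(0,\infty)$, $G''$ is locally Lipschitz, and the following hold for a constant $L\ge1$.

1. $G'\le0$. The value $G(0)=\lim_{u\to0}G(u)$ may be infinite.
2. $u^j|G^{(j)}(u)|\le LG(u)$ for $j=1,2,3$ (almost everywhere if $j=3$).
3. $uG''(u)\le L|G'(u)|$.

The functions $r^{-s}$ and $1/(1+r^s)$ are regular for every $s>0$. Rescaling the argument or the value of $G$ preserves regularity and $L$, so the unit ball stands for any ball. Conditions 1 and 2 give
$$G(\lambda u)\le G(u)\le\lambda^LG(\lambda u)\qquad(\lambda\ge1),\tag{1}$$
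so regular functions belong to the class of [11].

Hidden constants depend only on $F$, and $\epsilon$ is assumed to be below a small constant. Running times count operations on real numbers, including random draws and evaluations of $G,G',G''$. The lower bounds concern ordinary algorithms on rational inputs.

**Our Result:** For every regular $F$ and $d\ge2L+1$, a $(1+\epsilon)$-approximate darkest point can be found with probability $2/3$ in time
$$O(nd)+d\epsilon^{-O(1)}+2^{O(\epsilon^{-2/3}\log^2(1/\epsilon))}$$
(Theorem 7). The remaining dimensions admit a deterministic algorithm with time $n^3\epsilon^{-O(1)}$ (Theorem 8). Under randomized ETH, the exponent $2/3$ cannot be lowered for an explicit regular function that is within a factor of 2 of $r^{-2}$ (Theorem 12).

For $F(r)=r^{-s}$ the problem becomes easier to approximate as the dimension grows. For $d\ge s+3$, one convex program and a random rounding give the ratio $1+O(1/d)$, whatever the number of sources (Theorem 9). The ratio $1+d^{-1-\gamma}$ is NP-hard for every $\gamma>0$ (Theorem 12). If the sources are centrally symmetric, the exponent $2/3$ improves to $1/2$, which is again optimal under randomized ETH (Theorems 10 and 12). For inverse powers without symmetry, we place the exponent between $1/2$ and $2/3$ but do not determine it.

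**Our Technique:** The algorithm has three steps. First, we reflect the sources out of the ball and shrink the ball slightly. Superharmonicity lets us undo this change without increasing the expected objective. The poles are now gone, and a sample of $\epsilon^{-O(1)}$ sources represents the whole input.

Second, we guess $\tilde O(k)$ linear coordinates of the optimum. This confines it to a slice of the sphere on which, at the optimum, a quadratic model has error $O(k^{-3/2})$ and almost no linear term.

Third, we minimize the model by a semidefinite program whose rounding lands exactly on the sphere. Taking $k\approx\epsilon^{-2/3}$ gives the result.

**Related Work:** Faster sum query structures were obtained in [1, 5]. They evaluate $U$ at a given point and do not optimize it. For inverse powers, OPT is known in potential theory as the *polarization* of $P$. That literature studies how to place the sources [4, 8, 17], and the term "darkest point" appears in [17]. In the plane, such objectives are minimized by branch and bound [7]. Stationary points of electrostatic potentials in fixed dimension are computed in [9]. We know of no earlier approximation scheme for the darkest point with polynomial dependence on $d$.

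Two high dimensional problems are closest to ours. The first is the maximin problem, which corresponds to $s\to\infty$ [10, 18]. Wang and Xia [18] proved it NP-hard on the ball and gave the ratio $(1-O(\sqrt{\ln n/d}))/2$ for squared distances. Our convex relaxation uses their linearization of $\|q\|^2$. The second is the *maximization* of a sum of bounded kernels, for which dimension reduction gives time exponential in $\mathrm{polylog}(n)/\epsilon^2$ [14].

We also borrow the use of superharmonicity on the ball from [8], the greedy construction of a subspace from core-set arguments such as [2], and the rounding by random signs in an eigenbasis from [3, 15].

## 2 Approximation Scheme by Sampling and Slicing

We assume $d\ge2L+1$ until Theorem 8.

### 2.1 Starting Point: Removing Local Domination

For $x\in B$, fix a $(d-1)$-dimensional subspace $H$ orthogonal to $x$, and let $\xi$ be a uniformly random unit vector of $H$. Define
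$$\mathrm{Push}(x)=x+\sqrt{1-\|x\|^2}\,\xi\in S.$$

▶ **Lemma 1.** *For every $p\in\mathbb R^d$ and $x\in B$, we have $\mathbb E\,G(\|p-\mathrm{Push}(x)\|^2)\le G(\|p-x\|^2)$. In particular, $\mathrm{OPT}=\min_SU$.*

**Proof.** Fix $\eta>0$. On $H$, the function $y\mapsto G(\eta+\|p-x-y\|^2)$ has the form $G(u)$ with $u=b+\|y-y_0\|^2$ and $b>0$. Its Laplacian is
$$2(d-1)G'(u)+4\|y-y_0\|^2G''(u)\le 2(d-1)G'(u)+4L|G'(u)|\le0.$$
Hence its mean over a sphere centered at $0$ is at most its value at $0$. Let $\eta\to0$ and use monotone convergence. ◀

Next we move the sources away from the search domain. Put $t=1-\epsilon$ and
$$b_p=\max\{1,\|p\|^2\},\quad c_p=\min\{1,\|p\|^2\},\quad a_p=b_p+t^2c_p,\quad v_p=2tp/a_p,$$
$$\Psi(x)=\sum_p w_p\,G\big(a_p(1-\langle v_p,x\rangle)\big).$$

▶ **Lemma 2.** *Every $v_p$ has norm at most $1-\epsilon^2/2$. For every $q\in S$,*
$$\mathbb E\,U(\mathrm{Push}(tq))\le\Psi(q)\le t^{-L}U(q).$$

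**Proof.** Let $N_p(x)=b_p+c_p\|x\|^2-2\langle p,x\rangle$. On $S$ this equals $\|p-x\|^2$. It is constant if $p=0$, and otherwise it equals $c_p\|p/c_p-x\|^2$. (For $\|p\|<1$ this is the classical inversion of $p$ in the sphere.) Applying Lemma 1 to the regular function $u\mapsto G(c_pu)$ gives
$$\mathbb E\,U(\mathrm{Push}(tq))\le\sum_pw_pG(N_p(tq)).$$
For $q\in S$ we have $N_p(tq)=a_p(1-\langle v_p,q\rangle)$, so the right side is $\Psi(q)$. We also have
$$N_p(tq)=t\|p-q\|^2+\epsilon(b_p-tc_p)\ge t\|p-q\|^2+\epsilon^2b_p .$$
By (1), this gives $\Psi(q)\le t^{-L}U(q)$. Since $a_p\le2b_p$, it also gives $1-\langle v_p,q\rangle\ge\epsilon^2/2$ for all $q\in S$. ◀

Now sampling is possible. Let $W=\Psi(0)$. Draw $m$ sources independently, choosing $p$ with probability $w_pG(a_p)/W$. If the $i$-th draw is $p$, put
$$v_i=v_p,\qquad G_i(u)=G(a_pu)/G(a_p),\qquad D_i(x)=1-\langle v_i,x\rangle.$$
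Define
$$h(x)=\frac1m\sum_{i=1}^mG_i(D_i(x)),$$
so that $\mathbb E\,h=\Psi/W$.

On $B$ we have $\epsilon^2/2\le D_i\le2$. On this interval, $G_i\ge2^{-L}$, and $G_i$, $|G_i'|$, $|G_i''|$ are at most
$$\Lambda=L(2/\epsilon^2)^{L+2}.$$
Thus $h\ge2^{-L}$ on $B$, and both $h$ and $\nabla h$ are $\Lambda$-Lipschitz there.

▶ **Lemma 3.** *Let $m=\lceil(40\cdot2^L\Lambda/\epsilon)^2\rceil$. With probability at least $9/10$, $|Wh-\Psi|\le\epsilon\Psi$ everywhere on $B$.*

**Proof.** We use the contraction inequality [13, Theorem 4.12]. For $\Lambda$-Lipschitz functions $\phi_i$ with $\phi_i(0)=0$, a bounded set $T\subset\mathbb R^m$, and independent random signs, it states that
$$\mathbb E\sup_{\tau\in T}\Big|\sum_i\pm\phi_i(\tau_i)\Big|\le2\Lambda\,\mathbb E\sup_{\tau\in T}\Big|\sum_i\pm\tau_i\Big|.$$
Take $\phi_i(\tau)=G_i(1-\tau)-1$. Symmetrization and contraction give
$$\mathbb E\sup_B|h-\Psi/W|\le\frac{4\Lambda}m\,\mathbb E\Big\|\sum_i\pm v_i\Big\|\le\frac{4\Lambda}{\sqrt m}\le\frac{2^{-L}\epsilon}{10}.$$
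The lemma follows from Markov's inequality and $\Psi/W\ge2^{-L}$. ◀

Choose a subspace of dimension $d'=\min\{d,m+1\}$ that contains all the $v_i$. The function $h$ takes the same values on the unit sphere of this subspace as on $S$. Whenever we minimize $h$, we work in this subspace and keep the notation $B$ and $S$.

### 2.2 Guessing a Few Coordinates: Flat Points on Slices

Let $V$ be a subspace, let $y\in V\cap B$, and put $\rho=\sqrt{1-\|y\|^2}$. The *slice* $(V,y)$ is the set
$$\{y+z: z\perp V,\ \|z\|=\rho\}\subseteq S.$$
Let $\Pi_{V^\perp}$ be the orthogonal projection onto $V^\perp$. Since $D_i\ge0$ on the slice,
$$\rho\,\|\Pi_{V^\perp}v_i\|\le D_i(y).\tag{2}$$
This inequality does not deteriorate when $D_i(y)$ is small. It is the reason that $\Lambda$ will enter the exponent of the running time only through $\log\Lambda$.

Fix an integer $k$ with $\epsilon^{-1/2}\le k\le1/\epsilon$. Let $C_0$ be a sufficiently large constant, determined in Lemma 5.

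▶ **Definition 4.** A point $y+z$ of the slice $(V,y)$ is *flat* if

1. $|\langle v_i,z\rangle|\le3k^{-1/2}D_i(y)$ for every $i$, and
2. $|\langle\nabla h(y),z\rangle|\le C_0k^{-2}h(y)$.

The first condition makes the second-order expansion of $h$ at $y$ accurate. The second makes that expansion almost even in $z$, which our rounding needs. To reach such a slice, we repeatedly add one source direction and the current gradient to $V$.

### 2.3 Algorithm for the Darkest Point

Let $R=\lceil7\ln(\Lambda/\epsilon)\rceil$ and $K=2kR$. Let $\delta$ be a sufficiently large constant power of $\epsilon$. The procedure Round is described in Section 3.

> **Algorithm 1** DarkestPoint$(P,\epsilon,k)$
>
> 1. Sample $h$ as in Section 2.1 and pass to dimension $d'$.
> 2. Build a tree of depth $K$. Each node is a pair $(V,y)$ with an orthonormal basis of $V$. The root is $(\{0\},0)$.
> 3. To form the children of $(V,y)$, for each $i\le m$ let $V'=V+\mathrm{span}(v_i,\nabla h(y))$, and extend the basis by at most two vectors. Create a child $(V',y')$ for every $y'\in V'\cap B$ whose old coordinates are those of $y$ and whose new coordinates are multiples of $\delta$.
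> 4. At each node, record the candidates $y/\|y\|$ and $\mathrm{Round}(V,y)$, whenever they are defined.
> 5. Let $\bar q$ be the candidate minimizing $h$. Output $\mathrm{Push}(t\bar q)$, computed in $\mathbb R^d$.

### 2.4 Algorithm Analysis

The following lemma is the main step.

▶ **Lemma 5.** *For every $q^*\in S$, the tree has a node $(V,y)$ such that either $h(y/\|y\|)\le h(q^*)+O(\epsilon)$, or the slice $(V,y)$ contains a flat point $q$ with $h(q)\le h(q^*)+O(\epsilon)$.*

**Proof.** We follow one path of the tree, starting with $V_0=\{0\}$. Given $V_j$, let $y_j$ be the projection of $q^*$ onto $V_j$, and put $z_j=q^*-y_j$ and $\rho_j=\|z_j\|$. Obtain $\hat y_j$ by rounding the coordinates of $y_j$ toward zero to multiples of $\delta$. Let $i_j$ attain the maximum
$$\sigma_j=\max_i|\langle v_i,z_j\rangle|/D_i(y_j),$$
and set $V_{j+1}=V_j+\mathrm{span}(v_{i_j},\nabla h(\hat y_j))$. The pairs $(V_j,\hat y_j)$ form a path in the tree, and $\|\hat y_j-y_j\|\le\delta\sqrt{2K}$.

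Call an error *negligible* if it is at most $\epsilon^{-O(1)}\sqrt\delta$, with an exponent independent of $\delta$. We choose $\delta$ so that the negligible errors below are at most $\epsilon^2/\Lambda$.

Divide the path into $R$ blocks of $2k$ steps. Suppose first that $\rho_j^2$ is multiplied by at most $3/4$ across every block. Then $\rho_K\le\epsilon/\Lambda$, so $\hat y_K/\|\hat y_K\|$ is within $4\epsilon/\Lambda$ of $q^*$. This is the first alternative.

Otherwise some block, starting at step $\ell$, has $\rho_{\ell+2k}^2>\frac34\rho_\ell^2$. Its steps $\Delta_j=y_{j+1}-y_j$ are pairwise orthogonal, lie in $V_\ell^\perp$, and satisfy $\sum_j\|\Delta_j\|^2<\rho_\ell^2/4$. Every point $x$ of the polygonal path $y_\ell,\dots,y_{\ell+2k}$ is therefore within $\rho_\ell/2$ of $y_\ell$. By (2),
$$\tfrac12D_i(y_\ell)\le D_i(x)\le\tfrac32D_i(y_\ell)\quad\text{for all } i.$$
In particular $h(x)=\Theta(h(y_\ell))$. Define the quadratic form
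$$A(z)=\frac1m\sum_iG_i(D_i(y_\ell))\frac{\langle v_i,z\rangle^2}{D_i(y_\ell)^2}.$$
Regularity and the Cauchy–Schwarz inequality give, at every such $x$,
$$|z^{\mathsf T}\nabla^2h(x)z'|=O\big(\sqrt{A(z)A(z')}\big).\tag{3}$$

Let $f_j=\Delta_j/\|\Delta_j\|$, with $f_j=0$ if $\Delta_j=0$. Bessel's inequality and (2) give $\sum_jA(f_j)\le h(y_\ell)/\rho_\ell^2$. Hence the numbers
$$\theta_j=\frac{\|\Delta_j\|^2}{\rho_\ell^2}+\frac{\rho_\ell^2A(f_j)}{h(y_\ell)}$$
sum to less than 2 over the block. The block splits into $k$ pairs of consecutive steps, so some pair has $\theta_{j-1},\theta_j\le2/k$. The product of the two terms of $\theta_j$ is $A(\Delta_j)/h(y_\ell)$, and it is at most $\theta_j^2/4$. The same holds for $j-1$. Thus
$$A(\Delta_{j-1}),\ A(\Delta_j)\le h(y_\ell)/k^2.\tag{4}$$

We now check the two conditions of Definition 4 at step $j$. We use that $z_j=\Delta_j+z_{j+1}$, where $z_{j+1}\perp V_{j+1}$ and $\Delta_j\perp V_j$.

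Since $v_{i_j}\in V_{j+1}$, inequality (2) gives
$$\sigma_j=\frac{|\langle v_{i_j},\Delta_j\rangle|}{D_{i_j}(y_j)}\le\frac{\|\Delta_j\|}{\rho_j}\le\sqrt{\frac{8}{3k}}<\frac2{\sqrt k}.$$

Since $\nabla h(\hat y_j)\in V_{j+1}$ and $\nabla h(\hat y_{j-1})\in V_j$,
$$\langle\nabla h(\hat y_j),z_j\rangle=\langle\nabla h(\hat y_j)-\nabla h(\hat y_{j-1}),\Delta_j\rangle.$$
Up to a negligible error, the right side is
$$\int_0^1\Delta_j^{\mathsf T}\,\nabla^2h(y_{j-1}+\tau\Delta_{j-1})\,\Delta_{j-1}\,d\tau.$$
By (3) and (4), this is $O(k^{-2}h(y_j))$ in absolute value.

Finally, rescale $z_j$ to a vector $\hat z$ of length $\sqrt{1-\|\hat y_j\|^2}$. Then $\|\hat z-z_j\|\le\sqrt{2\|\hat y_j-y_j\|}$, which is negligible. Since $D_i\ge\epsilon^2/2$ and $h\ge2^{-L}$, the point $q=\hat y_j+\hat z$ is flat in $(V_j,\hat y_j)$ for a suitable $C_0$. Its distance from $q^*$ is negligible, so $h(q)\le h(q^*)+O(\epsilon)$. ◀

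The next lemma is proved in Section 3.

▶ **Lemma 6.** *$\mathrm{Round}(V,y)$ takes $\epsilon^{-O(1)}$ time and either fails or returns a point of $S$. If the slice contains a flat point $q$, it returns a random point $q'$ with*
$$\mathbb E\,h(q')\le\big(1+O(\epsilon+k^{-3/2})\big)h(q).$$

▶ **Theorem 7.** *Let $F$ be regular and $d\ge2L+1$. With probability at least $2/3$, a $(1+\epsilon)$-approximate darkest point can be found in time $O(nd)+d\epsilon^{-O(1)}+2^{O(\epsilon^{-2/3}\log^2(1/\epsilon))}$.*

**Proof.** Run Algorithm 1 with $k=\lceil\epsilon^{-2/3}\rceil$, and condition on the event of Lemma 3. Apply Lemmas 5 and 6 with $q^*$ a minimizer of $h$ on $S$. They give $\mathbb E\,h(\bar q)\le(1+O(\epsilon))\min_Sh$. By Lemmas 1–3,
$$\mathbb E\,U(\mathrm{Push}(t\bar q))\le\mathbb E\,\Psi(\bar q)\le(1+O(\epsilon))\min_S\Psi\le(1+O(\epsilon))\mathrm{OPT}.$$
The random variable $U(\mathrm{Push}(t\bar q))-\mathrm{OPT}$ is nonnegative. By Markov's inequality it is $O(\epsilon)\mathrm{OPT}$ with conditional probability at least $9/10$. Rescaling $\epsilon$ by a constant gives the claimed ratio.

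Steps 1 and 5 take $O(nd)+d\epsilon^{-O(1)}$ time, apart from evaluating the candidates. Each node costs $\epsilon^{-O(1)}$ time and has at most $m(2/\delta+1)^2=\epsilon^{-O(1)}$ children. The depth is $O(k\log(1/\epsilon))$, so there are $2^{O(k\log^2(1/\epsilon))}$ nodes. ◀

In low dimensions the optimum may lie in a very small gap between sources. Grids at the scales of the pairwise distances handle this case.

▶ **Theorem 8.** *Let $F$ be regular and $d<2L+1$. A $(1+\epsilon)$-approximate darkest point can be found deterministically in time $n^3\epsilon^{-O(1)}$.*

**Proof.** For $p\in P$, let $X_p$ consist of $1$ and the distances $\|p-p'\|\in(0,1]$ with $p'\in P$. For each $\lambda\in X_p$, take an $\epsilon^3\lambda$-dense grid in the ball of radius $\lambda$ about $p$. Also take an $\epsilon^3$-dense grid in $B$. Project all grid points onto $B$, which does not increase their distance to any point of $B$. Return the best of these $n^2\epsilon^{-O(1)}$ candidates.

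Let $q^*$ be optimal, let $p$ be a source nearest to it, and put $r=\|p-q^*\|$. By (1), it suffices to find a candidate whose distance to each source is at least $1-4\epsilon$ times that of $q^*$. Any candidate within $\epsilon r$ of $q^*$ has this property. There is one if $r\ge\epsilon^2$.

Otherwise let $\lambda$ be the least element of $X_p$ exceeding $r$. If $r\ge\epsilon^2\lambda$, there is again a candidate within $\epsilon r$ of $q^*$. If $r<\epsilon^2\lambda$, choose a point of $B$ at distance $\epsilon\lambda$ from $q^*$, and a candidate $q$ within $\epsilon^3\lambda$ of that point. A source within $r$ of $p$ is at distance at most $2r$ from $q^*$ and at least $2r$ from $q$. Every other source is at distance at least $\lambda/2$ from $q^*$, while $\|q-q^*\|\le2\epsilon\lambda$. So $q$ has the required property. Rescale $\epsilon$. ◀

## 3 Rounding a Slice using Semidefinite Programming

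In this section we prove Lemma 6. Consider the following program over positive semidefinite matrices $Z$ supported on $V^\perp$:
$$\text{minimize }\ \mathrm{tr}(\nabla^2h(y)Z)\quad\text{subject to}\quad\mathrm{tr}\,Z=\rho^2,\quad v_i^{\mathsf T}Zv_i\le\frac9kD_i(y)^2\ \ (i\le m).$$
If $y+z$ is flat, then $zz^{\mathsf T}$ is feasible.

We need only an approximate solution. When the program is feasible, we compute $Z=\sum_l\lambda_lg_lg_l^{\mathsf T}$, with orthonormal $g_l\in V^\perp$ and $\lambda_l\ge0$, that has trace $\rho^2$, satisfies the inequalities with 10 in place of 9, and has objective at most $\epsilon$ above the optimum. The size of the program, its coefficients, and the inverse of the required accuracy are all $\epsilon^{-O(1)}$. Standard convex optimization and approximate diagonalization therefore take $\epsilon^{-O(1)}$ time. Round fails if it finds no such matrix. Otherwise it returns $y+\zeta$, where
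$$\zeta=\sum_l\pm\sqrt{\lambda_l}\,g_l$$
with independent random signs. We always have $\|\zeta\|=\rho$, so $y+\zeta$ lies on the slice. Also $\mathbb E\zeta=0$ and $\mathbb E\zeta\zeta^{\mathsf T}=Z$.

For a point $y+z$ of the slice, put $T_i(z)=\langle v_i,z\rangle/D_i(y)$. By (2), $|T_i(z)|\le1$. Taylor's formula gives
$$h(y+z)=h(y)+\langle\nabla h(y),z\rangle+\tfrac12z^{\mathsf T}\nabla^2h(y)z+\mathcal R(z),$$
$$\mathcal R(z)=\frac1m\sum_iG_i(D_i(y))\,r_i(T_i(z)).$$
Here $r_i(T)$ is the remainder after the quadratic term in the expansion of $G_i(D_i(y)(1-T))/G_i(D_i(y))$. Regularity gives $|r_i(T)|=O(|T|^3)$ for $|T|\le1/2$. Everywhere on the slice, $|r_i|=O(\Lambda)$.

Now let $y+z$ be flat. Its first condition gives $h(y)=O(h(y+z))$. Its second condition, together with the near-optimality of $Z$, gives
$$\mathbb E\,h(y+\zeta)\le h(y+z)+O(\epsilon+k^{-2})h(y)+\mathbb E\,\mathcal R(\zeta)-\mathcal R(z).\tag{5}$$

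The first condition also gives $|\mathcal R(z)|=O(k^{-3/2})h(y)$. Each $T_i(\zeta)$ is a sum of independent signed terms with total variance at most $10/k$. Therefore
$$\mathbb E\,T_i(\zeta)^4\le300/k^2,\qquad\mathbb P\big(|T_i(\zeta)|>1/2\big)\le2e^{-k/80},\tag{6}$$
the latter by Hoeffding's inequality. Since $k\ge\epsilon^{-1/2}$, we have $\Lambda e^{-k/80}=O(k^{-2})$. It follows that $\mathbb E|\mathcal R(\zeta)|=O(k^{-3/2})h(y)$. Substituting into (5) proves Lemma 6. ◀

## 4 Inverse Power Laws

Let $F(r)=r^{-s}$ and $\beta=s/2$. For an integer $l>s+1$ and a uniformly random unit vector $\xi\in\mathbb R^l$, define $\kappa_l=\mathbb E(1-\xi_1)^{-\beta}$. The variable $(1-\xi_1)/2$ has the Beta distribution with both parameters equal to $\alpha=(l-1)/2$. Hence
$$\kappa_l=2^{-\beta}\frac{\Gamma(\alpha-\beta)\Gamma(2\alpha)}{\Gamma(\alpha)\Gamma(2\alpha-\beta)}=1+O(1/l).$$
For $s=2$ this equals $1+1/(l-3)$. The function $\lambda\mapsto\mathbb E(1-\lambda\xi_1)^{-\beta}$ is convex and even, so
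$$\mathbb E(1-\lambda\xi_1)^{-\beta}\le\kappa_l\qquad(|\lambda|\le1).\tag{7}$$

▶ **Theorem 9.** *Let $F(r)=r^{-s}$ and $d\ge s+3$. In time $nd^{O(1)}$ one can compute a random $q\in S$ with $\mathbb E\,U(q)\le(\kappa_{d-1}+O(d^{-2}))\mathrm{OPT}$. In particular, $q$ is a $(1+O(1/d))$-approximation with probability at least $2/3$.*

**Proof.** Put
$$J_p(x)=1+\|p\|^2-2\langle p,x\rangle,\qquad\Phi(x)=\sum_pw_pJ_p(x)^{-\beta}.$$
Each $J_p$ is affine, so $\Phi$ is convex. For $x\in B$ and $\rho^2=1-\|x\|^2$, we have $J_p(x)=\|p-x\|^2+\rho^2$. Hence $\min_B\Phi\le\mathrm{OPT}$. Moreover,
$$\|p-\mathrm{Push}(x)\|^2=J_p(x)-2\rho\langle p-x,\xi\rangle,\qquad2\rho\|p-x\|\le J_p(x).$$
By (7), $\mathbb E\,U(\mathrm{Push}(x))\le\kappa_{d-1}\Phi(x)$.

It remains to minimize $\Phi$. Let $\eta=d^{-2}$. Since $J_p((1-\eta)x)=(1-\eta)J_p(x)+\eta J_p(0)$, restricting to the ball $(1-\eta)B$ loses a factor of at most $(1-\eta)^{-\beta}$. On that ball, $\Phi\ge2^{-\beta}\Phi(0)$ and $\|\nabla\Phi\|\le\beta\eta^{-\beta-1}\Phi(0)$. Projected gradient descent therefore reaches relative error $\eta$ in $d^{O(1)}$ steps of cost $O(nd)$ each. Apply Push to the result. The last claim follows from Markov's inequality applied to $U(q)-\mathrm{OPT}$. ◀

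The exponent $2/3$ in Theorem 7 comes from the cubic term of $\mathcal R(z)$. With symmetric sources, most of this term cancels.

▶ **Theorem 10.** *Let $F(r)=r^{-s}$ and $d\ge2L+1$. Suppose that $P=-P$ and $w_{-p}=w_p$ for all $p$. Then Theorem 7 holds with $\epsilon^{-1/2}$ in place of $\epsilon^{-2/3}$.*

**Proof.** Add $-v_i$ to the sample along with each $v_i$. Since $\Psi$ is even, Lemma 3 still holds. Here $G_i(u)=u^{-\beta}$, so $h$ is convex. Take $k=\lceil\epsilon^{-1/2}\rceil$.

If $d'\le k$, let $\bar q$ be the best point of an $(\epsilon/\Lambda)$-net of $S$, which has size $2^{O(k\log(1/\epsilon))}$. Otherwise run Algorithm 1. In this case, averaging $h$ over $S$ and using (7) shows that $\min_Sh\le1+O(1/k)$.

Apply Lemma 5 to a minimizer of $h$. Only the second alternative needs attention, so let $y+z$ be its flat point. Convexity and the second condition of flatness give $h(y)\le h(y+z)+C_0k^{-2}h(y)$. Thus
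$$h(y)\le1+O(1/k).\tag{8}$$
By (5), it suffices to show that $\mathbb E\,\mathcal R(\zeta)$ and $\mathcal R(z)$ are $O(k^{-2})$ in absolute value.

For $|T|\le1/2$ we have $r_i(T)=c_3T^3+O(T^4)$, where $c_3=\beta(\beta+1)(\beta+2)/6$. Since $\mathbb E\,T_i(\zeta)^3=0$, the bounds (6) give $|\mathbb E\,\mathcal R(\zeta)|=O(k^{-2})$. The fourth-order part of $\mathcal R(z)$ is $O(k^{-2})$ by flatness.

For the cubic part of $\mathcal R(z)$, consider a pair $\pm v$ of sample vectors, with $b=\langle v,y\rangle\ge0$. Flatness gives $|\langle v,z\rangle|\le3k^{-1/2}(1-b)$. Before averaging, the pair contributes at most
$$c_3|\langle v,z\rangle|^3\big((1-b)^{-\beta-3}-(1+b)^{-\beta-3}\big)=O\big(k^{-3/2}b\big)(1-b)^{-\beta}=O\big(k^{-2}+b^2/k\big)(1-b)^{-\beta}$$
in absolute value. On $[0,1)$ we have
$$b^2(1-b)^{-\beta}=O\big((1-b)^{-\beta}+(1+b)^{-\beta}-2\big),$$
because the ratio of the two expressions is continuous on $(0,1)$ and has finite limits at both ends. Averaging over the pairs bounds the cubic part by $O(k^{-2}h(y)+(h(y)-1)/k)$. By (8), this is $O(k^{-2})$. The rest of the proof of Theorem 7 is unchanged. ◀

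## 5 Lower Bounds using Maximum Cut

Randomized ETH asserts that 3SAT has no bounded-error algorithm with running time $2^{o(N)}$. By sparsification [12], $N$ may be taken to be the number of variables plus clauses. We use the following consequence of the quasi-linear PCP theorem [6] and the linear-size reductions of [16].

> There are constants $C_1,\eta_1>0$ and a polynomial-time reduction from 3SAT instances of size $N$ to multigraphs on $k\le N\,\mathrm{polylog}\,N$ vertices, of maximum degree at most $C_1$, together with an integer $\theta$. If the formula is satisfiable, some cut leaves at most $\theta$ edges uncut. Otherwise every cut leaves at least $\theta+\eta_1k$ edges uncut.

We treat two cases together. In the first, $F(r)=r^{-s}$ and we set $\nu=2$. In the second, $\nu=1$ and $F$ is
$$F_*(r)=r^{-2}\big(1+\max\{0,1-2/r^2\}^3\big).$$
The corresponding function $G_*(u)$ is piecewise polynomial in $1/u$ and has a locally Lipschitz second derivative. It satisfies $1/u\le G_*(u)\le2/u$, $G_*^{(j)}(u)=O(u^{-j-1})$ for $j\le3$, and $-uG_*'(u)\ge\frac59G_*(u)$. So $F_*$ is regular.

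Let $\pm p$ be a pair of unit vectors, each of weight 1. At a point $q\in S$ with $\langle p,q\rangle=\tau$, the pair contributes
$$\psi(\tau)=G(2-2\tau)+G(2+2\tau).$$
Put $\chi(\tau)=\psi'(\tau)/(2\tau)$, extended continuously to $\tau=0$.

▶ **Lemma 11.** *In both cases $\chi(0)>0$, and $\psi(\tau)\ge\psi(0)+\chi(0)\tau^2$, with a difference of $O(|\tau|^3)$ near $0$. Moreover, there is $c>0$ such that, for $0<a<1$ and $|\tau|\le1$,*
$$\psi(\tau)\ge\psi(a)+\chi(a)(\tau^2-a^2)+c\,a^\nu(|\tau|-a)^2.$$

**Proof.** We first show that $\chi'(\tau)\ge c'\tau^{\nu-1}$ on $(0,1)$ for some $c'>0$. For $r^{-s}$ this holds because $\psi$ is a power series in $\tau^2$ with positive coefficients. For $F_*$ and $0<\tau<1$,
$$\psi(\tau)=\frac1{1-\tau^2}+\frac{\tau^3}{2(1+\tau)^4},\qquad\chi'(\tau)=\frac{4\tau}{(1-\tau^2)^3}+\frac{3-14\tau+3\tau^2}{4(1+\tau)^6}\ge\frac3{256}.$$
The first claims follow from these expressions and the monotonicity of $\chi$.

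For the last claim we may assume $\tau\ge0$. The difference $\chi(x)-\chi(a)$ has the sign of $x-a$, and its magnitude is at least $\frac{c'}2a^{\nu-1}|x-a|$. Hence
$$\psi(\tau)-\psi(a)-\chi(a)(\tau^2-a^2)=\int_a^\tau2x(\chi(x)-\chi(a))\,dx\ge\frac{c'}6a^{\nu-1}(2\tau+a)(\tau-a)^2 .$$
Take $c=c'/6$. ◀

▶ **Theorem 12.** *Fix $s,\gamma>0$. The following hold even for centrally symmetric instances with $n=O(d)$.*

1. *For $F(r)=r^{-s}$, it is NP-hard to approximate OPT within $1+d^{-1-\gamma}$.*
2. *Under randomized ETH, no $(1+\epsilon)$-approximation for $F(r)=r^{-s}$ runs in time $\mathrm{poly}(n,d)\,2^{O(\epsilon^{-1/2+\gamma})}$.*
3. *Under randomized ETH, no $(1+\epsilon)$-approximation for $F_*$ runs in time $\mathrm{poly}(n,d)\,2^{O(\epsilon^{-2/3+\gamma})}$.*

**Proof.** We may assume $\gamma<1/2$. Take a graph from the reduction above, with edge set $E$ and $k$ large. Let $d\ge k$ and $a=k^{-1/2}$. Let $\mu>0$ be a small constant, and choose a rational $\omega\in[\mu a^\nu/2,\mu a^\nu]$. Place the following sources.

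- The *axis sources* $\pm e_j$ have weight 1 for $j\le k$ and weight 2 for $j>k$.
- For each $ij\in E$, the *edge sources* $\pm(3e_i+4e_j)/5$ have weight $\omega$.

By Lemma 1, it suffices to consider $q\in S$. Let $\sigma\in\{\pm a\}^k\times\{0\}^{d-k}$ agree in sign with the first $k$ coordinates of $q$. Then $\sigma\in S$, and $\sigma$ defines a cut.

At $\sigma$, the axis sources contribute $U_0=k\psi(a)+2(d-k)\psi(0)$. By Lemma 11 and $\|q\|=1$, at $q$ they contribute at least
$$U_0+ca^\nu\sum_{j\le k}(|q_j|-a)^2+\big(2\chi(0)-\chi(a)\big)\sum_{j>k}q_j^2\ \ge\ U_0+ca^\nu\|q-\sigma\|^2,$$
where the last step uses that $k$ is large.

The edge sources contribute at least $\omega|E|\psi(0)+\omega\chi(0)Q(q)$, where
$$Q(q)=\sum_{ij\in E}\Big(\frac{3q_i+4q_j}5\Big)^2.$$
This quadratic form has operator norm at most $C_1$, so $Q(q)\ge Q(\sigma)-2C_1\|q-\sigma\|$. Put $U_1=U_0+\omega|E|\psi(0)$. Adding the two bounds and minimizing over the value of $\|q-\sigma\|$ gives
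$$U(q)\ge U_1+\omega\chi(0)\big(Q(\sigma)-O(\mu)\big).$$
On the other hand, $|E|a^3=O(k^{-1/2})$, so Lemma 11 gives
$$U(\sigma)=U_1+\omega\chi(0)\big(Q(\sigma)+O(k^{-1/2})\big).$$

If $\sigma$ leaves $u$ edges uncut, then $Q(\sigma)=(|E|+48u)/(25k)$. Choose $\mu$ small in terms of $\eta_1$ and $C_1$. The values of OPT for satisfiable and unsatisfiable formulas are then separated by a gap of $\Omega(k^{-\nu/2})$, around a threshold computable in polynomial time. Since $\mathrm{OPT}=\Theta(d)$, the relative gap is
$$\Omega(k^{-\nu/2}/d).$$

For the first claim, take $\nu=2$ and $d=\lceil k^{2/\gamma}\rceil$. The relative gap is $\Omega(d^{-1-\gamma/2})$.

For the other two claims, take $d=k$. It then suffices to use $\epsilon=\Theta(k^{-2})$ for $r^{-s}$ and $\epsilon=\Theta(k^{-3/2})$ for $F_*$. Either of the stated running times would decide 3SAT in time $2^{O(k^{1-\gamma})}=2^{o(N)}$. ◀
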